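\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{prop}[df]{Proposition}
\newtheorem{rmrk}[df]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}
\title[Average Schwarz method with adapted subdomains]{A contrast-independent additive average Schwarz method with adapted subdomains for a Crouzeix--Raviart finite volume element discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an additive average Schwarz method for the Crouzeix--Raviart finite volume element (CRFVE) discretization of a scalar elliptic problem in the plane. The known estimate of the GMRES parameters is the product of $(H/h)^2$ and the contrast of the coefficient along the subdomain boundaries. We remove the contrast by adapting the subdomains to the coefficient. The mesh is shape regular and quasi-uniform, and the coefficient may jump arbitrarily between elements, its logarithm being uniformly Lipschitz inside them. For $h$ below a threshold independent of the jumps, we construct $O(H^{-2})$ nonoverlapping subdomains, each of at most $(H/h)^2$ control volumes, for which at most one coarse unknown per subdomain gives the bound $(H/h)^2$. The subdomains need not be connected, and no eigenvalue problem is solved. For this coarse space the exponent two is optimal.
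\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with a nonoverlapping Schwarz preconditioner for elliptic problems whose coefficient may jump by an arbitrary amount across any edge of the mesh. Such coefficients occur in porous media flow. The aim is a convergence rate which does not depend on the jumps, with local problems of a prescribed size and a single coarse unknown per subdomain.

We use the Crouzeix--Raviart finite volume element (CRFVE) discretization of \cite{Ch}. It seeks a nonconforming piecewise linear function whose fluxes balance the source on every control volume. When the coefficient varies inside the elements, the resulting system is in general nonsymmetric, and it is solved by GMRES.

The additive average Schwarz method goes back to \cite{BDV}, and it was analyzed for coefficients varying inside the subdomains in \cite{DS}. Loneland, Marcinkowski and Rahman \cite{LMR} extended it to the CRFVE discretization. Their main result, Theorem~4.7, bounds the preconditioned operator $T$ in the energy norm, for small $h$, by\footnote{Numbers refer to the 2014 arXiv text. The contrast is printed there in the numerator of the lower bound. The proof gives it in the denominator, as in \eqref{eq:old}.}
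\begin{equation}\label{eq:old}
 \|Tu\|_a\le C\|u\|_a,\qquad a(Tu,u)\ge c\,\beta_1^{-1}a(u,u),\qquad
 \beta_1=\max_i\frac{\overline\alpha_i}{\underline\alpha_i}\Big(\frac{H_i}{h_i}\Big)^2 .
\end{equation}
Here $H_i$ and $h_i$ are the diameter and the mesh size of the $i$-th subdomain, and $\overline\alpha_i$, $\underline\alpha_i$ are the extreme values of the coefficient in the layer of elements along its boundary. The square can be dropped if the coefficient is at least $\underline\alpha_i$ in the whole subdomain. The proof uses the framework of \cite{MRLV}, whose lower bound is positive when $h\beta_1$ is small, so the admissible $h$ also depends on the contrast.

Later work has removed the contrast by enlarging the coarse space, as is done for overlapping methods in \cite{GE,GenEO}. Marcinkowski and Rahman \cite{MR} add local eigenfunctions to the average coarse space. Yu, Dryja and Sarkis \cite{YDS} replace the average by a spectral extension of low rank. Both papers treat conforming elements and obtain contrast-independent bounds which are linear in $H/h$. However, the number of eigenfunctions depends on the coefficient, since it grows with the number of highly conducting inclusions that meet the interface.

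The method considered here keeps one constant per subdomain and changes the subdomains instead. It differs from that of \cite{LMR} in two respects. First, the subdomains are unions of control volumes, so each node belongs to exactly one of them, and a weighted boundary average is assigned to all its nodes. Second, they are constructed from the coefficient and need not be connected. Accordingly $H$ measures their number of unknowns, not their diameter. Suppose that the planar mesh is shape regular and quasi-uniform, and that the logarithm of the coefficient is uniformly Lipschitz inside the elements. This includes every coefficient admitted in \cite{LMR}. Our main result, Theorem~\ref{thm:main}, states that for $h\le h_0$ and $h\le H\le\diam\Omega$ there are $O(H^{-2})$ subdomains, each of at most $(H/h)^2$ control volumes, such that
\[
 \|Tu\|_a\le5\|u\|_a,\qquad a(Tu,u)\ge c\,(h/H)^2a(u,u).
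\]
Neither $h_0$ nor any of the constants depends on the size or the location of the jumps. The result covers the symmetric and the nonsymmetric preconditioner, and GMRES reaches a fixed tolerance in $O(H/h)$ steps.

Two examples on a uniform mesh complete the analysis. For a serpentine coefficient, no choice of $O(H^{-2})$ such subdomains improves the exponent two when $H$ is small. For a checkerboard coefficient and large $H/h$, the spaces of \cite{LMR} depend on the contrast for every choice of $O(H^{-2})$ edge-connected subdomains of area at most $H^2$, with $H$ small. Any enrichment of them that removes this dependence needs, on average, order $H/h$ functions per subdomain.

Several ingredients are borrowed. Piecewise constant coarse spaces are standard in aggregation methods, cf.\ \cite{BV,TW}, and coefficient-dependent averages appear in \cite{PS,YDS}. Partitions guided by the matrix entries are used in \cite{NN,VSS}. The closest result we know is that of Koutis and Miller \cite{KM}, who cluster a weighted planar graph with weight-independent quality while reducing the number of vertices by a constant factor. We obtain any prescribed factor $n$ with quality $O(n)$. The tree-based preconditioners of \cite{ST} offer a comparable trade-off up to logarithms of the problem size, but they are not Schwarz methods. Our construction uses the planar decomposition theorem of Klein, Plotkin and Rao \cite{KPR}. Applying it at a scale that varies from point to point follows \cite{CKR,LN}, and cutting a tree into pieces of balanced load follows \cite{ST}.

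The paper proceeds as follows. Section~\ref{s:pre} describes the discretization and an associated resistor network. Section~\ref{s:gmres} collects what is needed about GMRES. In Section~\ref{s:asm} we define the method, construct the subdomains and prove the main theorem. Section~\ref{s:ex} contains the two examples. The results are theoretical, and we report no computations.

\section{Preliminaries}\label{s:pre}
\subsection{The model problem}
Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain and $f\in L^2(\Omega)$. We consider
\[
 -\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Let $\mathcal T_h$ be a conforming, shape regular and quasi-uniform triangulation of $\Omega$, with element diameters $h_K$ and $h=\max_Kh_K$. We assume that $\alpha>0$ and that, for some $L\ge0$,
\begin{equation}\label{eq:L}
 |\log\alpha(x)-\log\alpha(y)|\le L|x-y|\qquad\text{whenever $x,y$ are interior to the same }K\in\mathcal T_h .
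\end{equation}
No relation is assumed between the values in different elements. The conditions $\alpha\ge1$ and $|\alpha|_{1,\infty,K}\le L$ of \cite{LMR} imply \eqref{eq:L}.

\subsection{Basic notation}
The nodes are the midpoints of the edges of $\mathcal T_h$. Let $X$ be the set of all nodes, $X_D=X\cap\partial\Omega$, and $M=\#X$. By quasi-uniformity $M=O(h^{-2})$. The Crouzeix--Raviart space $V_h$ consists of the piecewise linear functions which are continuous at the nodes and vanish on $X_D$. We identify them with their nodal values and put
\[
 a(u,v)=\sum_{K\in\mathcal T_h}\int_K\alpha\nabla u\cdot\nabla v\,dx,\qquad\|u\|_a^2=a(u,u).
\]
The mean value of $\alpha$ on $K$ is denoted by $\alpha_K$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the shape regularity.

Join any two nodes of the same triangle $K$ by a \emph{link} $l$, with \emph{conductance} $w_l=\alpha_K$. This defines a connected graph $G$ on $X$, of degree at most four. Drawing the links as straight segments shows that $G$ is planar. For a set $F$ of links let
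\[
 \E_F(u)=\sum_{l=\{x,y\}\in F}w_l\,(u(x)-u(y))^2,
\]
and write $\E(u)$ when $F$ contains all links. Since $\nabla u$ is constant on each element, shape regularity gives
\begin{equation}\label{eq:equiv}
 c\,\E(u)\le a(u,u)\le C\,\E(u),\qquad u\in V_h .
\end{equation}
Give the link $l$ the \emph{length} $1/w_l$, and let $d$ be the shortest path metric of $G$. If $P$ is a path of length $|P|$ from $x$ to $y$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:path}
 (u(x)-u(y))^2\le|P|\,\E_P(u).
\end{equation}
We write $B(x,t)=\{y\in X:d(x,y)\le t\}$. A partition of a set of nodes \emph{cuts} a link if the two ends lie in different parts.

\subsection{The CRFVE method}
Choose an interior point in each triangle and join it to the three vertices. The control volume $b_x$ of a node $x$ is the union of the one or two subtriangles adjacent to the edge containing $x$. The CRFVE solution $u_h\in V_h$ satisfies
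\begin{equation}\label{eq:fv}
 a^{FV}(u_h,v)=\sum_{x\in X\setminus X_D}v(x)\int_{b_x}f\,dx\qquad\forall v\in V_h,
\end{equation}
where, with $\mathbf n$ the outward unit normal,
\[
 a^{FV}(u,v)=-\sum_{x\in X\setminus X_D}v(x)\int_{\partial b_x}\alpha\nabla u\cdot\mathbf n\,ds .
\]
The following comparison of the two forms is proved in \cite{LMR} under the assumptions made there. We repeat the argument to show that only $L$ enters.

\begin{lem}\label{lem:pert}
There is $C_*\ge1$, depending only on the shape regularity, such that if $Lh\le1$, then
\[
 |a^{FV}(u,v)-a(u,v)|\le\delta\,\|u\|_a\|v\|_a\quad\forall u,v\in V_h,\qquad\text{where }\delta:=C_*Lh .
\]
\end{lem}
\begin{proof}
For a node $x$ of $K$, let $e_x$ be its edge and let $\gamma_x$ be the part of $\partial b_x$ inside $K$. The contribution of $K$ to $a^{FV}(u,v)$ is $-\sum_{x}v(x)\int_{\gamma_x}\alpha\nabla u\cdot\mathbf n\,ds$. We have $\int_{\gamma_x}\mathbf n\,ds=-|e_x|\mathbf n_{e_x}$, where $\mathbf n_{e_x}$ is the outward normal of $K$. Hence, with $\alpha_K$ in place of $\alpha$, the contribution equals
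\[
 \alpha_K\int_{\partial K}v\,\nabla u\cdot\mathbf n\,ds=\alpha_K\int_K\nabla u\cdot\nabla v\,dx=\int_K\alpha\nabla u\cdot\nabla v\,dx .
\]
The remainder consists of three terms of the form $(v(y)-v(x))\int_{\gamma_x\cap\gamma_y}(\alpha-\alpha_K)\nabla u\cdot\mathbf n\,ds$. By \eqref{eq:L}, $|\alpha-\alpha_K|\le(e^{Lh}-1)\alpha_K\le2Lh\,\alpha_K$ on $K$. The remainder is therefore at most $6Lh\,\alpha_Kh_K^2|\nabla u||\nabla v|$. Use $h_K^2\le C|K|$, sum over $K$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{The GMRES Method}\label{s:gmres}
We apply GMRES in the inner product $a(\cdot,\cdot)$ to an equation $Tu=g$ in $V_h$. The $m$-th residual $r_m$ minimizes $\|p(T)r_0\|_a$ over the polynomials $p$ of degree at most $m$ with $p(0)=1$. The parameters estimated in \eqref{eq:old} are
\[
 c_p=\inf_{u\ne0}\frac{a(Tu,u)}{\|u\|_a^2},\qquad C_p=\sup_{u\ne0}\frac{\|Tu\|_a}{\|u\|_a}.
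\]
If $c_p>0$, then $\|r_m\|_a\le(1-c_p^2/C_p^2)^{m/2}\|r_0\|_a$, cf.\ \cite{EES}. More can be said when the numerical range is close to the real axis. Extend $a$ to a Hermitian inner product on the complexification of $V_h$, and let $W(T)=\{a(Tu,u):\|u\|_a=1\}$, with $u$ complex.

\begin{thm}[Crouzeix--Palencia \cite{CP}]\label{thm:CP}
For every polynomial $p$,
\[
\|p(T)\|_a\le(1+\sqrt2)\max_{z\in W(T)}|p(z)|.
\]
\end{thm}

The next lemma is the classical Chebyshev estimate on an ellipse, cf.\ \cite{Ei}, in the form we need.

\begin{lem}\label{lem:cheb}
Let $0<\lambda\le1$. Suppose that for each $z\in W(T)$ there is $t\in[\lambda,4]$ with $|z-t|\le\frac14\sqrt{\lambda t}$. Then $\|r_m\|_a\le5e^{-m\sqrt\lambda/4}\|r_0\|_a$.
\end{lem}
\begin{proof}
Put $\ell=8-\lambda/2$. For $z$ and $t$ as above we have $|z-t|\le t/4$. Thus $z-\lambda/2$ and $8-z$ both have real part at least $t/4$, and $(\operatorname{Im}z)^2\le\lambda t/16$. The inequality $|\zeta|\le\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2/(2\operatorname{Re}\zeta)$, valid for $\operatorname{Re}\zeta>0$, gives
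\[
 |z-\lambda/2|+|z-8|\le\ell+\lambda/4 .
\]
Define $s_0,s_1>0$ by $\cosh s_0=1+\lambda/\ell$ and $\cosh s_1=1+\lambda/(4\ell)$. The map $\zeta(z)=(8+\lambda/2-2z)/\ell$ sends $0$ to $\cosh s_0$, and it sends $W(T)$ into the ellipse $|\zeta-1|+|\zeta+1|\le2\cosh s_1$. There the Chebyshev polynomial $Q_m$ of degree $m$ is bounded by $\cosh ms_1$. Hence $p(z)=Q_m(\zeta(z))/\cosh ms_0$ satisfies $p(0)=1$ and $|p|\le2e^{-m(s_0-s_1)}$ on $W(T)$. With $y=\sqrt{\lambda/(2\ell)}$,
\[
 s_0-s_1=2\operatorname{arsinh}y-2\operatorname{arsinh}\frac y2\ge\frac y{\sqrt{1+y^2}}=\frac{\sqrt\lambda}4 .
\]
Theorem~\ref{thm:CP} and $2(1+\sqrt2)<5$ complete the proof.
\end{proof}

\section{An Additive Average Method}\label{s:asm}
We first define the method for an arbitrary partition of the nodes. We then construct a partition from the coefficient, and finally estimate the convergence rate.

\subsection{Decomposition of $V_h$}
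Let $Y_1,\dots,Y_N$ be a partition of $X$. The control volumes of the nodes in $Y_i$ form the $i$-th subdomain, which we identify with $Y_i$. It is called \emph{floating} if $Y_i\cap X_D=\emptyset$. Let $\mu(x)$ be the total conductance of the cut links at $x$. For $u\in V_h$ put
\[
 \hat u_i=\frac{\sum_{x\in Y_i}\mu(x)u(x)}{\sum_{x\in Y_i}\mu(x)}\quad\text{if $Y_i$ is floating},\qquad\hat u_i=0\quad\text{otherwise}.
\]
The denominator is positive because $G$ is connected. Define $I_Au\in V_h$ by $I_Au=\hat u_i$ on $Y_i$, and let
\[
 V_0=I_AV_h,\qquad V_i=\{v\in V_h:v(x)=0\text{ for all nodes }x\notin Y_i\},\quad i=1,\dots,N .
\]
Thus $V_0$ consists of the functions which are constant on each floating subdomain and vanish on the others, and $\dim V_0\le N$.

As in \cite{LMR}, we define $T_i^{(k)}:V_h\to V_i$, $i=0,\dots,N$, by requiring for all $v\in V_i$ that
\begin{gather*}
 a(T_i^{(1)}u,v)=a(u,v),\qquad a(T_i^{(2)}u,v)=a^{FV}(u,v),\\
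 a^{FV}(T_i^{(3)}u,v)=a^{FV}(u,v).
\end{gather*}
The last problem is uniquely solvable if $\delta<1$. Let $T^{(k)}=\sum_{i=0}^NT_i^{(k)}$. The operator $T^{(1)}$ belongs to the symmetric finite element problem. For $k=2,3$, problem \eqref{eq:fv} is replaced by $T^{(k)}u_h=g^{(k)}$, where $g^{(k)}$ is computed from $f$ by solving the same subproblems.

\begin{df}
The trace constant of the partition is the least $\tau\ge0$ such that
\begin{equation}\label{eq:tau}
 \sum_{i=1}^N\sum_{x\in Y_i}\mu(x)\,(u(x)-\hat u_i)^2\le\tau\,\E(u)\qquad\forall u\in V_h .
\end{equation}
\end{df}
On a floating subdomain, $\hat u_i$ minimizes the inner sum among all constants. To bound $\tau$ we may therefore replace it there by any other constant.

\subsection{Construction of the subdomains}\label{s:con}
We use the following theorem of \cite{KPR}. In this form it is also a consequence of \cite[Theorem~3]{AGGNT}, since planar graphs have no $K_5$ minor.

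\begin{thm}[Klein--Plotkin--Rao]\label{thm:KPR}
There is an absolute constant $C_P$ with the following property. For every planar graph with positive edge lengths $\ell_l$ and every $\Delta>0$, there is a random partition of the vertices such that any two vertices of one part are at distance at most $\Delta$ in the graph, and each edge $l$ is cut with probability at most $C_P\ell_l/\Delta$.
\end{thm}

Fix an integer $n$ with $2\le n\le M$. The \emph{scale} of a node $x$ is
\[
 r(x)=\min\{t:\#B(x,t)\ge n\}>0 .
\]
Fewer than $n$ nodes are at distance less than $r(x)$ from $x$. Since $B(x,t)\subset B(y,t+d(x,y))$,
\begin{equation}\label{eq:lip}
 |r(x)-r(y)|\le d(x,y).
\end{equation}
We call a set $A\subset X$ \emph{small} if $d(x,y)\le r(x)/4$ for all $x,y\in A$. A small set has fewer than $n$ nodes, and its subsets are small. The \emph{price} of a link $l=\{x,y\}$ is
\[
 p_l=w_l\max\{r(x),r(y)\}.
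\]
The first lemma shows that small sets can be formed at a bounded price per node. Put $\Lambda=\max\{21,\,4+16C_P\}$.

\begin{lem}\label{lem:split}
Every $S\subset X$ has a partition into small sets such that the cut links with both ends in $S$ have total price at most $\Lambda\,\#S$.
\end{lem}
\begin{proof}
At most $2\#S$ links have both ends in $S$. For $\theta\in[0,1)$ divide $S$ into the slices
\[
 S_j=\{x\in S:2^{j+\theta}\le r(x)<2^{j+1+\theta}\},\qquad j\in\mathbb Z .
\]
Let $l=\{x,y\}$ with $\sigma=r(y)/r(x)\ge1$. For uniformly distributed $\theta$, the slices cut $l$ with probability $\min\{1,\log_2\sigma\}\le2(1-1/\sigma)$. By \eqref{eq:lip}, the expected price paid for $l$ is at most
\[
 2w_l\,r(y)(1-1/\sigma)=2w_l\,(r(y)-r(x))\le2 .
\]
Fix a $\theta$ for which the slices cut links of total price at most $4\#S$.

Now apply Theorem~\ref{thm:KPR} to the subgraph induced by $S_j$, with $\ell_l=1/w_l$ and $\Delta_j=2^{j+\theta}/4$. Distances in this subgraph are not smaller than $d$, so the parts are small. A link of the subgraph has price at most $8\Delta_jw_l$ and is cut with probability at most $C_P/(w_l\Delta_j)$. Hence some outcome cuts links of total price at most $8C_P\cdot2\#S_j$. Summing over $j$ gives the claim.
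\end{proof}

A bound on the total price does not prevent the cuts from accumulating in one place. The next lemma removes such accumulations by local exchanges.

\begin{lem}\label{lem:atoms}
There is a partition $\mathcal A$ of $X$ into small sets with the following properties. If $\nu(x)$ is the total conductance of the links at $x$ cut by $\mathcal A$, and $q(x)=r(x)\nu(x)$, then
\begin{equation}\label{eq:q}
 \sum_{x\in X}q(x)\le2\Lambda M,\qquad\sum_{x\in B(z,r(z)/2)}q(x)\le4\Lambda n\quad\forall z\in X .
\end{equation}
\end{lem}
\begin{proof}
Start from the partition of $X$ given by Lemma~\ref{lem:split}, whose cut links have total price at most $\Lambda M$. Suppose that for some $z$, with $R=r(z)$, the cut links having an end in $B(z,R/2)$ have total price greater than $2\Lambda n$.

Consider the balls $B(z,t)$ with $R/2\le t<R$. A link $l=\{x,y\}$ leaves $B(z,t)$ if $d(z,x)\le t<d(z,y)$. At most $4n$ links do so for some such $t$, since fewer than $n$ nodes have $d(z,x)<R$. Each of them does so for a set of $t$ of measure at most $\min\{1/w_l,R/2\}$. Moreover, \eqref{eq:lip} gives $r(x)\le2R$ and $p_l\le2Rw_l+1$. Therefore
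\[
 \int_{R/2}^R\ \sum_{l\text{ leaves }B(z,t)}p_l\;dt\le4n\,(2R+R/2)=10nR .
\]
Choose $t$ such that the links leaving $S=B(z,t)$ have total price at most $20n$. Remove $S$ from all current parts, and partition $S$ by Lemma~\ref{lem:split}.

All parts are still small, and links with no end in $S$ are unaffected. The cut links with an end in $S$ now have total price at most $20n+\Lambda n$, whereas before it exceeded $2\Lambda n$. Since $\Lambda\ge21$, the total price has dropped by more than $n$. After at most $\Lambda M/n$ exchanges no such $z$ remains, and the total price is still at most $\Lambda M$. Finally, the sum of $q$ over any set is at most twice the price of the cut links with an end in that set. This proves \eqref{eq:q}.
\end{proof}

We call the members of $\mathcal A$ \emph{atoms}. In each atom $A$ fix a node $x_A$, taken from $X_D$ whenever $A$ meets $X_D$.

\begin{lem}\label{lem:local}
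For all $u\in V_h$,
\[
 \sum_{A\in\mathcal A}\sum_{x\in A}\nu(x)\,(u(x)-u(x_A))^2\le\Lambda n\,\E(u).
\]
\end{lem}
\begin{proof}
For $x\in A$ let $P_x$ be a shortest path in $G$ from $x$ to $x_A$. Its length is at most $r(x)/4$. By \eqref{eq:path}, the left-hand side is at most $\frac14\sum_xq(x)\E_{P_x}(u)$. Fix a link $l$ and one of its ends $z$. If $l$ lies on $P_x$, then $d(x,z)\le r(x)/4$. Hence $r(z)\ge3r(x)/4$ by \eqref{eq:lip}, and $x\in B(z,r(z)/3)$. By \eqref{eq:q}, the term of $\E(u)$ belonging to $l$ receives a total weight of at most $\frac14\cdot4\Lambda n$.
\end{proof}

There may be far more than $M/n$ atoms. We merge them into subdomains along disjoint trees.

\begin{thm}\label{thm:part}
For arbitrary positive conductances and every integer $n$ with $2\le n\le M$, there is a partition $Y_1,\dots,Y_N$ of $X$ with
\[
 \#Y_i\le9n,\qquad N\le6M/n,\qquad\tau\le47\Lambda n .
\]
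\end{thm}
\begin{proof}
\emph{Step 1: a forest.} Go through the nodes in order of nondecreasing scale. Declare $z$ a root if $B(z,r(z))$ is disjoint from the corresponding balls of the earlier roots. Each of these balls has at least $n$ nodes, so there are at most $M/n$ roots. If $x$ is not a root, then $B(x,r(x))$ meets the ball of a root $z$ with $r(z)\le r(x)$, so $d(x,z)\le2r(x)$. Give each such $x$ a parent, namely the next node on a shortest path to the set of roots. This defines a spanning forest in which the path from any $x$ to its root has length at most $2r(x)$.

\emph{Step 2: cutting the forest.} For each atom $A$ disjoint from $X_D$, place at $x_A$ the load
\[
 \#A+\Lambda^{-1}\sum_{x\in A}q(x).
\]
Since $A\subset B(x_A,r(x_A)/2)$, \eqref{eq:q} shows that this load is at most $5n$. It also shows that the total load is at most $3M$.

Visit the nodes so that children precede their parents. At a node $x$, consider the tree formed by $x$ and those descendants which have not been detached. Detach it if its load is at least $n$ or if $x$ is a root. A node has at most four children, and each child which is still attached contributes less than $n$. We thus obtain disjoint trees $F_i$, with top nodes $t_i$, each of load at most $9n$. There are at most $3M/n+M/n$ of them.

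\emph{Step 3: the subdomains.} Let $Y_i$ be the union of the atoms disjoint from $X_D$ with $x_A\in F_i$, and discard empty sets. These subdomains are floating and have at most $9n$ nodes. The atoms which meet $X_D$ are collected one after another into further subdomains, a new one being opened once the current one has at least $n$ nodes. This gives at most $M/n+1\le2M/n$ subdomains. None of them is floating, and each has fewer than $2n$ nodes. In total $N\le6M/n$.

\emph{Step 4: the trace constant.} Let $u\in V_h$. Put $c_i=u(t_i)$ if $Y_i$ is floating and $c_i=0$ otherwise. In the second case $u(x_A)=0=c_i$ for every atom $A\subset Y_i$. In the first case let $x\in A\subset Y_i$. The path in $F_i$ from $x_A$ to $t_i$ is part of the path from $x_A$ to its root. Its length is thus at most $2r(x_A)\le\frac52r(x)$. By \eqref{eq:path} and the bound on the load,
\[
 \sum_{A\subset Y_i}\sum_{x\in A}\nu(x)\,(u(x_A)-c_i)^2\le\frac52\sum_{x\in Y_i}q(x)\,\E_{F_i}(u)\le\frac{45}2\Lambda n\,\E_{F_i}(u).
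\]
The trees are disjoint, so $\sum_i\E_{F_i}(u)\le\E(u)$. The subdomains are unions of atoms, so $\mu\le\nu$. Together with Lemma~\ref{lem:local} this gives
\[
 \sum_i\sum_{x\in Y_i}\mu(x)\,(u(x)-c_i)^2\le2\Big(\Lambda n+\frac{45}2\Lambda n\Big)\E(u)=47\Lambda n\,\E(u).\qedhere
\]
\end{proof}

Apart from calls to the decomposition algorithm behind Theorem~\ref{thm:KPR}, the construction uses only sorting, shortest paths and sums of conductances. We have not tried to optimize its cost or the constants.

\subsection{Analysis}
The next two lemmas hold for every partition of $X$. Write $P_i=T_i^{(1)}$ for the $a$-orthogonal projection onto $V_i$. We shall use the standard identity, cf.\ \cite[Lemma~2.5]{TW},
\begin{equation}\label{eq:min}
 a\big((T^{(1)})^{-1}u,u\big)=\min\Big\{\sum_{i=0}^N\|u_i\|_a^2:\ u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Big\},
\end{equation}
which holds for the sum of the projections onto any subspaces spanning $V_h$. A triangle has three nodes, so at most four of the spaces $V_0,\dots,V_N$ are nontrivial on it. Hence
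\begin{equation}\label{eq:four}
 \Big\|\sum_{i=0}^Nv_i\Big\|_a^2\le4\sum_{i=0}^N\|v_i\|_a^2,\qquad v_i\in V_i .
\end{equation}

\begin{lem}\label{lem:sym}
There is $C_0\ge1$, depending only on the shape regularity, such that with $\beta=C_0(1+\tau)$,
\[
 \beta^{-1}\|u\|_a^2\le a(T^{(1)}u,u)=\sum_{i=0}^N\|P_iu\|_a^2\le4\|u\|_a^2\qquad\forall u\in V_h .
\]
\end{lem}
\begin{proof}
By \eqref{eq:four}, $\sum_i\|P_iu\|_a^2=a(T^{(1)}u,u)\le2(\sum_i\|P_iu\|_a^2)^{1/2}\|u\|_a$, which is the upper bound. For the lower bound put $u_0=I_Au$ and $v=u-u_0$. Let $u_i\in V_i$ equal $v$ on $Y_i$, so that $u=\sum_{i=0}^Nu_i$. On an uncut link, $u_0$ has equal values at the two ends. By \eqref{eq:tau},
\begin{align*}
 \E(u_0)&\le3\sum_{l=\{x,y\}\text{ cut}}w_l\big[(u(x)-u(y))^2+v(x)^2+v(y)^2\big]\le3(1+\tau)\E(u),\\
 \sum_{i=1}^N\E(u_i)&=\sum_{l=\{x,y\}\text{ uncut}}w_l(u(x)-u(y))^2+\sum_{x\in X}\mu(x)v(x)^2\le(1+\tau)\E(u).
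\end{align*}
Now apply \eqref{eq:equiv} and \eqref{eq:min}.
\end{proof}

We pass to the nonsymmetric operators. The perturbation is measured against $a(T^{(1)}u,u)^{1/2}$. For this reason $\delta\sqrt\beta$ has to be small, rather than $\delta\beta$ as in \cite{MRLV}.

\begin{lem}\label{lem:nonsym}
If $32\,\delta\sqrt\beta\le1$, then for $k=1,2,3$ and all $u\in V_h$,
\[
 \|T^{(k)}u\|_a\le5\|u\|_a,\qquad a(T^{(k)}u,u)\ge\frac3{4\beta}\|u\|_a^2,
\]
and the GMRES residuals for $T^{(k)}$ satisfy $\|r_m\|_a\le5e^{-m/(4\sqrt\beta)}\|r_0\|_a$.
\end{lem}
\begin{proof}
Define $E:V_h\to V_h$ by $a(Eu,v)=a^{FV}(u,v)-a(u,v)$. The hypothesis implies $Lh\le\delta\le1/32$, so $\|E\|_a\le\delta$ by Lemma~\ref{lem:pert}. This bound, \eqref{eq:four} and Lemma~\ref{lem:sym} carry over to complex functions. Let $u$ be complex with $\|u\|_a=1$, and put
\[
 t=\sum_i\|P_iu\|_a^2\in[\beta^{-1},4],\qquad e_i=T_i^{(k)}u-P_iu .
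\]
For $k=1$ we have $e_i=0$, and for $k=2$ we have $e_i=P_iEu$. For $k=3$ the definition reads $(I+P_iE)T_i^{(3)}u=P_i(I+E)u$, that is,
\[
 (I+P_iE)e_i=P_iEu-P_iEP_iu .
\]
In all three cases $(1-\delta)\|e_i\|_a\le\|P_iEu\|_a+\delta\|P_iu\|_a$. The upper bound of Lemma~\ref{lem:sym}, applied to $Eu$ and to $u$, gives
\[
 \Big(\sum_i\|e_i\|_a^2\Big)^{1/2}\le\frac{4\delta}{1-\delta}\le8\delta .
\]
By \eqref{eq:four}, $\|T^{(k)}u\|_a\le4+16\delta\le5$. Since $e_i$ lies in the range of $P_i$,
\[
 |a(T^{(k)}u,u)-t|=\Big|\sum_ia(e_i,P_iu)\Big|\le8\delta\sqrt t\le\frac14\sqrt{t/\beta}\le\frac t4 .
\]
For real $u$ this gives the lower bound. The residual estimate follows from Lemma~\ref{lem:cheb} with $\lambda=1/\beta$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\mathcal T_h$ be shape regular and quasi-uniform, and let $\alpha$ satisfy \eqref{eq:L}. There is $h_0>0$, depending only on $L$, $\diam\Omega$ and the shape regularity, such that the following holds for $h\le h_0$. For every $H$ with $h\le H\le\diam\Omega$ there is a partition into $N\le C_\Omega H^{-2}$ subdomains, not necessarily connected, each of at most $(H/h)^2$ control volumes, such that for $k=1,2,3$ and all $u\in V_h$,
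\[
 \|T^{(k)}u\|_a\le5\|u\|_a,\qquad a(T^{(k)}u,u)\ge c\,\Big(\frac hH\Big)^2a(u,u).
\]
The GMRES residuals satisfy
\[
 \|r_m\|_a\le5\exp(-c\,m\,h/H)\,\|r_0\|_a .
\]
The constant $c$ depends only on the shape regularity, and $C_\Omega$ depends in addition on $\Omega$, $L$ and the quasi-uniformity. If $L=0$, there is no restriction on $h$.
\end{thm}
\begin{proof}
Let $H'\ge h$. If $(H'/h)^2<18$, take the single nodes as subdomains. Then $\tau=0$ and $N=M$. Otherwise apply Theorem~\ref{thm:part} with $n=\min\{M,\lfloor(H'/h)^2/9\rfloor\}\ge2$. In both cases
\[
 \#Y_i\le(H'/h)^2,\qquad N\le\max\{6,\,108M(h/H')^2\},\qquad\beta\le C_1(H'/h)^2,
\]
where $C_1\ge1$ depends only on the shape regularity. Now set
\[
 h_0=\min\big\{\diam\Omega,\ (32C_*L\sqrt{C_1})^{-1}\big\},\qquad H'=\min\{H,h_0\},
\]
with $h_0=\diam\Omega$ if $L=0$. Then $h\le H'\le H$ and
\[
 32\,\delta\sqrt\beta\le32C_*L\sqrt{C_1}\,H'\le1 .
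\]
Lemma~\ref{lem:nonsym} applies and gives the three estimates, because $\beta\le C_1(H/h)^2$. Finally, $Mh^2$ is bounded by quasi-uniformity, $H'\ge Hh_0/\diam\Omega$, and $1\le(\diam\Omega/H)^2$. Hence $N\le C_\Omega H^{-2}$.
\end{proof}

For favorable coefficients the linear bound of \cite{LMR} is smaller than $(H/h)^2$. The present spaces retain it on the subdomains used there. Let $\Omega_1',\dots,\Omega_N'$ be those subdomains, which are shape regular unions of triangles. Let $\beta_1$ be as in \eqref{eq:old}, or let $\beta_1=\max_i(\overline\alpha_i/\underline\alpha_i)(H_i/h_i)$ if $\alpha\ge\underline\alpha_i$ in every $\Omega_i'$. With $c_i$ the arithmetic mean of $u$ over the nodes on $\partial\Omega_i'$, the proofs of \cite[Lemmas~4.3 and~4.4]{LMR} establish
\begin{equation}\label{eq:LMR}
 \sum_i\overline\alpha_i\sum_{x\in X\cap\partial\Omega_i'}(u(x)-c_i)^2\le C\beta_1\,a(u,u),\qquad u\in V_h .
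\end{equation}
Here, and in the next proposition, the constants also depend on the regularity of the subdomains and their meshes. Assign each node outside $X_D$ to the subdomain containing the adjacent triangle with the larger $\alpha_K$, breaking ties arbitrarily. This gives sets $Y_1,\dots,Y_N$, to which we add $Y_{N+1}=X_D$.

\begin{prop}
For this partition $\tau\le C\beta_1$. Hence $C_p\le5$ and $c_p\ge c/\beta_1$ for $k=1,2,3$, provided that $L^2h^2\beta_1$ is sufficiently small.
\end{prop}
\begin{proof}
We use the constants $c_i$, and $c_{N+1}=0$, in \eqref{eq:tau}. The left-hand side is then a sum of terms $\alpha_K(u(x)-c_j)^2$, where $\{x,y\}$ is a cut link in a triangle $K\subset\overline{\Omega_i'}$ and $x\in Y_j$. If $j=N+1$, the term vanishes. If $j\le N$ and $j\ne i$, then $x\in\partial\Omega_j'$, and $\alpha_K\le\overline\alpha_j$ by the assignment rule. So the term is bounded by one in \eqref{eq:LMR}. If $j=i$, then $y\in\partial\Omega_i'$, and the term is at most
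\[
 2\alpha_K(u(x)-u(y))^2+2\overline\alpha_i(u(y)-c_i)^2 .
\]
Each term of $\E(u)$ and of \eqref{eq:LMR} is used a bounded number of times, so $\tau\le C\beta_1$. The rest is Lemma~\ref{lem:nonsym}.
\end{proof}

\begin{rmrk}
Without planarity only a logarithm is lost. On a shape regular tetrahedral mesh, take the face barycenters as nodes and $w_l=\alpha_Kh_K$. For $2\le n\le M$ there are then $O(M/n)$ subdomains of $O(n)$ nodes for which the symmetric operator $T^{(1)}$ has condition number $O(n\log n)$, independently of $\alpha$.
\end{rmrk}
\begin{proof}
The degree is now at most six and an element has four nodes, which changes only numerical constants. Theorem~\ref{thm:KPR} was used only to split a slice $S_j$, and we replace it by ball growing \cite{LR}. Take a node $z$ of the remaining part of $S_j$, and let $d'$ be the distance from $z$ in the remaining subgraph. Put
\[
 \phi(t)=1+\sum_{l=\{x,y\}}\min\big\{1,\,w_l\,(t-\min\{d'(x),d'(y)\})_+\big\},
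\]
the sum being over the links of that subgraph. For almost every $t$, $\phi'(t)$ is at least the conductance of the links leaving $\{d'\le t\}$. For $t\le\Delta_j/2$ this ball is small, so $1\le\phi(t)\le1+6n$. Hence, for some such $t$, that conductance is at most $2\Delta_j^{-1}\log(1+6n)\,\phi(t)$. Remove the ball and repeat. The values $\phi(t)$ add up to at most $4\#S_j$. Thus Lemma~\ref{lem:split} holds with $\Lambda=O(\log n)$. The bounds on $\#Y_i$ and $N$ in Theorem~\ref{thm:part} do not involve $\Lambda$, while $\tau=O(\Lambda n)$. Lemma~\ref{lem:sym} concludes the proof.
\end{proof}

\section{Examples}\label{s:ex}
In both examples $\Omega=(0,1)^2$ is divided into $J\times J$ equal squares, $J\ge4$, and each square is cut by its rising diagonal. Thus $h=\sqrt2/J$, and $M$ is of order $h^{-2}$. The coefficient equals $\rho\ge1$ on some triangles, called \emph{heavy}, and $1$ on the others. Since $L=0$, the three operators coincide, and $c_p$ is their smallest eigenvalue. All constants in this section are absolute.

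The first example shows that the exponent in Theorem~\ref{thm:main} cannot be lowered by a better choice of subdomains.

\begin{prop}
For every $J\ge4$ there is an elementwise constant coefficient such that every partition with $\#Y_i\le cM$ for all $i$ has $c_p\le CN/M$. In particular, if $\#Y_i\le(H/h)^2$ with $H$ sufficiently small, and $N=O(H^{-2})$, then $c_p=O((h/H)^2)$.
\end{prop}
\begin{proof}
Among the squares not touching $\partial\Omega$, take those in every second row. Join successive rows by single squares, alternately at the right and at the left end. This gives a serpentine in which only consecutive squares share a side. Inside it take a shortest chain $K_0,\dots,K_s$ of triangles from the first square to the last, with consecutive triangles sharing an edge. The chain visits every square of the serpentine, so $s\ge cM$. By minimality, nonconsecutive triangles share no edge. Make the chain heavy, with $\rho=M^2$, and let $x_j$ be the common node of $K_{j-1}$ and $K_j$, $1\le j\le s$.

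Assume that all subdomains have at most $s/4$ nodes. Then some $Y_i$ contains neither $x_1$ nor $x_s$, but at least $s/(2N)$ of the $x_j$. If $s/(2N)<2$, the claim follows from $c_p\le4$. Otherwise let $j_0$ and $j_1$ be the first and the last index with $x_j\in Y_i$. Then $1<j_0<j_1<s$ and $j_1-j_0\ge s/(4N)$. Define $u\in V_h$ by
\[
 u(x_j)=\min\big\{1,\max\{0,(j-j_0)/(j_1-j_0)\}\big\},
\]
by the value $u(x_j)$ at the remaining nodes of $K_j$ for $j\ge1$, and by zero at all other nodes. Then
\[
 \E(u)\le\frac{2\rho}{j_1-j_0}+CM\le\frac{C\rho N}M .
\]
In any decomposition of $u$, the coarse component has a constant value $\gamma$ on $Y_i$. So the component $u_i$ equals $-\gamma$ at $x_{j_0}$ and $1-\gamma$ at $x_{j_1}$, and it vanishes at $x_{j_0-1}$ and $x_{j_1+1}$. Hence $\E(u_i)\ge\rho(\gamma^2+(1-\gamma)^2)\ge\rho/2$. By \eqref{eq:equiv} and \eqref{eq:min},
\[
 c_p\le\frac{a(u,u)}{a((T^{(1)})^{-1}u,u)}\le\frac{CN}M .\qedhere
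\]
\end{proof}

The second example explains why the subdomains are made of control volumes. Let $\Omega_1',\dots,\Omega_N'$ be any partition of $\Omega$ into edge-connected unions of triangles. Let $V_i'\subset V_h$ consist of the functions vanishing at all nodes not interior to $\Omega_i'$. Let $V_0'$ be any subspace with $V_h=\sum_{i=0}^NV_i'$, and let $T'$ be the sum of the $a$-orthogonal projections onto these spaces. Denote by $k_i$ the dimension of the space of restrictions of $V_0'$ to the nodes interior to $\Omega_i'$.

The method of \cite{LMR} has $k_i\le1$, and so does any reweighting of its average. For the Crouzeix--Raviart counterparts of the methods in \cite{MR,YDS} with exact solvers, $k_i$ is at most one plus the number of eigenfunctions selected in $\Omega_i'$.

\begin{prop}
Let the heavy triangles be those below the diagonals. Suppose that $|\Omega_i'|\le H^2$ for all $i$, with $H\le1/44$, and that
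\[
 N+\sum_{i=1}^Nk_i<\frac1{12Hh}.
\]
Then the smallest eigenvalue of $T'$ is at most $C/\rho$.
\end{prop}
\begin{proof}
The isoperimetric inequality gives $|\partial\Omega_i'|\ge|\Omega_i'|^{1/2}\ge|\Omega_i'|/H$. Summing over $i$, we see that the interface has length at least $(H^{-1}-4)/2$. Every interface edge has length at most $h$ and belongs to exactly one heavy triangle. So at least $(H^{-1}-4)/(6h)$ heavy triangles have an interface edge. Discard those with an edge on $\partial\Omega$, at most $2J<3/h$ in number, and those which form a whole subdomain. At least
\[
 \frac{H^{-1}-22}{6h}-N\ge\frac1{12Hh}-N>\sum_ik_i
\]
triangles remain. Hence some $\Omega_i'$ contains $m>k_i$ of them, say $K_1,\dots,K_m$. Each $K_j$ has a node $y_j$ on the interface. By edge-connectedness it also has a node $y_j'$ interior to $\Omega_i'$.

Since $m>k_i$, there is a unit vector $\xi\in\mathbb R^m$ orthogonal to $(v(y_j'))_{j=1}^m$ for all $v\in V_0'$. Heavy triangles have no nodes in common, so we may define $u\in V_h$ by $u=\xi_j$ at the nodes of $K_j$ and $u=0$ at all other nodes. This function is constant on each heavy triangle, whence $\E(u)\le C$. In any decomposition of $u$, the coarse component satisfies $u_0(y_j)=\xi_j$, because the local functions vanish on the interface. By orthogonality,
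\[
 \E(u_0)\ge\rho\sum_{j=1}^m(\xi_j-u_0(y_j'))^2\ge\rho .
\]
The claim follows from \eqref{eq:equiv} and \eqref{eq:min}, applied to $T'$.
\end{proof}

For this coefficient, a contrast-independent method of this type therefore needs $N+\sum_ik_i\ge1/(12Hh)$, however its subdomains of area at most $H^2$ are chosen. Theorem~\ref{thm:main} gives a contrast-independent bound with $O(H^{-2})$ coarse unknowns, which is fewer by a factor of order $H/h$.

\begin{thebibliography}{99}
\bibitem{AGGNT} I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman, and K.~Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. \emph{SIAM J. Comput.}, 48, 2019. arXiv:1311.3048.
\bibitem{BDV} P.~E. Bj{\o}rstad, M.~Dryja, and E.~Vainikko. Additive Schwarz methods without subdomain overlap and with new coarse spaces. In \emph{Domain Decomposition Methods in Sciences and Engineering (Beijing, 1995)}, pages 141--157. Wiley, 1997.
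\bibitem{BV} M.~Brezina and P.~Van\v{e}k. A black-box iterative solver based on a two-level Schwarz method. \emph{Computing}, 63:233--263, 1999.
\bibitem{CKR} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34:358--372, 2005.
\bibitem{Ch} P.~Chatzipantelidis. A finite volume method based on the Crouzeix--Raviart element for elliptic PDE's in two dimensions. \emph{Numer. Math.}, 82:409--432, 1999.
\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.
\bibitem{DS} M.~Dryja and M.~Sarkis. Additive average Schwarz methods for discretization of elliptic problems with highly discontinuous coefficients. \emph{Comput. Methods Appl. Math.}, 10:164--176, 2010.
\bibitem{Ei} M.~Eiermann. Fields of values and iterative methods. \emph{Linear Algebra Appl.}, 180:167--197, 1993.
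\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, and M.~H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. \emph{SIAM J. Numer. Anal.}, 20:345--357, 1983.
\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.}, 8:1461--1483, 2010.
\bibitem{KPR} P.~Klein, S.~A. Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{Proc. 25th ACM STOC}, pages 682--690, 1993.
\bibitem{KM} I.~Koutis and G.~L. Miller. Graph partitioning into isolated, high conductance clusters: theory, computation and applications to preconditioning. In \emph{Proc. 20th ACM SPAA}, 2008.
\bibitem{LN} J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160:59--95, 2005.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46:787--832, 1999.
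\bibitem{LMR} A.~Loneland, L.~Marcinkowski, and T.~Rahman. Additive average Schwarz method for a Crouzeix--Raviart finite volume element discretization of elliptic problems with heterogeneous coefficients. \emph{Numer. Math.}, 134:91--118, 2016. arXiv:1405.3494.
\bibitem{MR} L.~Marcinkowski and T.~Rahman. Additive average Schwarz with adaptive coarse spaces: scalable algorithms for multiscale problems. \emph{Electron. Trans. Numer. Anal.}, 49:28--40, 2018.
\bibitem{MRLV} L.~Marcinkowski, T.~Rahman, A.~Loneland, and J.~Valdman. Additive Schwarz preconditioner for the finite volume element discretization of symmetric elliptic problems. \emph{BIT}, 56, 2016. arXiv:1405.0185.
\bibitem{NN} A.~Napov and Y.~Notay. An algebraic multigrid method with guaranteed convergence rate. \emph{SIAM J. Sci. Comput.}, 34:A1079--A1109, 2012.
\bibitem{PS} C.~Pechstein and R.~Scheichl. Weighted Poincar\'e inequalities. \emph{IMA J. Numer. Anal.}, 33:652--686, 2013.
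\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35:835--885, 2014.
\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126:741--770, 2014.
\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\bibitem{VSS} E.~Vecharynski, Y.~Saad, and M.~Sosonkina. Graph partitioning using matrix values for preconditioning symmetric positive definite systems. \emph{SIAM J. Sci. Comput.}, 36, 2014. arXiv:1110.5709.
\bibitem{YDS} Y.~Yu, M.~Dryja, and M.~Sarkis. From additive average Schwarz methods to nonoverlapping spectral additive Schwarz methods. \emph{SIAM J. Numer. Anal.}, 59, 2021. arXiv:2012.13610.
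\end{thebibliography}
\end{document}
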